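# The Exploration Time of Channel Allocation With and Without a QoS Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before $N$ links can settle on the best assignment of $K\ge N$ channels, they have to measure the channels. Zafaruddin, Bistritz, Leshem and Niyato assume that every expected quality of service (QoS) is a multiple of a known resolution $\Delta$, and spend at least order $KN^2/\Delta^2$ slots on measurements. We determine, up to logarithmic factors, how far this time can be reduced for independent QoS samples in $[0,1]$. An example shows that their decision rule needs this many slots, whereas the optimum in their model is $K/\Delta^2$. Our main result is that $K/\Delta^2$ remains achievable without any grid, provided that the optimal allocation is unique and leads by at least $\Delta$. The whole network then needs about as many measurement slots as a single link. Two further lower bounds show what this requires. A schedule fixed in advance needs $KN/\Delta^2$ slots. A protocol that must certify its answer without knowing the gap needs $(K+N^2)/\Delta^2$ slots, for large $N$ and small $\Delta$. Both bounds are attained. The protocols run on single-channel carrier sensing, with signaling counted separately, and those without a grid use exponential computation.

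## I. Introduction

In a shared spectrum, each link sees its own fading and interference, so the value of a channel depends on who uses it. Maximizing the sum of the QoS is an assignment problem whose weights must be learned from noisy measurements. A link can measure one channel per slot. The number of slots that this takes determines how long the network runs before it can use the optimal allocation.

The protocol of [1] explores uniformly and then runs a distributed auction on the sample means. Its regret is stated as $O(\log T)$, but every packet starts with an exploration phase of length

$$c_1\ge K\max\left\{\frac{81}{2}K,\ \frac{128}{9}\frac{N^2}{\Delta^2}\right\}.$$

Here the QoS range is normalized to one, and $\Delta$ is the resolution that [1] denotes by $\Delta_{\min}$. The factor $N^2$ appears because an allocation adds up $N$ estimates, so each is made accurate to order $\Delta/N$. The grid of QoS values serves only to separate the optimal value from the next one by $\Delta$.

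If the grid is exact, each link can round its estimates to it, and the factor $N^2$ disappears. This remedy is elementary, and it is unavailable for arbitrary real means. In that case two allocations can differ by only $\Delta/N$ per link, and exponentially many allocations can be tied for second place. We show that the factor $N^2$ can be removed even then, if the optimum is unique.

The table lists the exploration times that we prove, for a fixed error probability and up to logarithmic factors. Section VI gives the parameter ranges of the lower bounds.

| Instances | Protocol | Measurement slots | Result |
|---|---|---|---|
| Grid of resolution $\Delta$ | Uniform exploration, empirical maximizer [1] | $KN^2/\Delta^2$ | Theorem 9 |
| Grid of resolution $\Delta$ | Best possible | $K/\Delta^2$ | Theorem 7 |
| Unique optimum, gap $\ge\Delta$ | Best nonadaptive | $KN/\Delta^2$ | Theorem 8 |
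| Unique optimum, gap $\ge\Delta$ | Best certifying, $\Delta$ unknown | $(K+N^2)/\Delta^2$ | Theorem 10 |
| Unique optimum, gap $\ge\Delta$ | Best possible | $K/\Delta^2$ | Theorem 3 |

The last row rests on two facts about a list of allocations that are all within $h\Delta$ of the optimum. First, only $\exp(\tilde O(h))$ of them could themselves be an optimum with gap $\Delta$ while the others remain that close. Second, the list is concentrated, in an average sense, on $\tilde O(h)$ channels per link. The two factors of $h$ cancel the factor $h^2$ saved by estimating only to accuracy $h\Delta$. Each halving of $h$ therefore takes $\tilde O(N/\Delta^2)$ slots, where $\tilde O$ hides logarithms.

### A. Related Works

Distributed learning with link-dependent rewards has mostly been studied through regret [2]–[6]; see the survey [7]. The factor $KN^2$ recurs in this literature, for example in the regret bounds $O(KN^2\Delta^{-2}\log T)$ of [4] and $\tilde O(KN^2\Delta^{-1}\log T)$ of [6]. We study the time needed to identify the optimum, and make no claim of optimal regret.

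The closest results concern combinatorial pure exploration, where single samples are counted. The bounds of [8] multiply a sum of inverse squared gaps, which can be of order $NK/\Delta^2$, by a squared width, which can be of order $N^2$ for matchings. Sharper instance-dependent bounds appear in [9], which also shows that a factor logarithmic in the number of solutions is necessary for a specially designed set family. The algorithms of [10] replace the union bound by a Gaussian width, under both fixed confidence and fixed budget. That quantity is $\Omega(N^3/\Delta^2)$ on the example of Section VI. Our protocol takes $\tilde O(NK/\Delta^2)$ samples on every instance with gap $\Delta$. This is the worst-case sum of inverse squared gaps alone, with no further power of $N$.

It was recently shown that a fixed budget is never harder than fixed confidence, up to logarithms, when the best arm is unique [11]. Theorems 3 and 10 show that for $K=N$ it can be easier by a factor of nearly $N$. A related distinction between finding and verifying one of many good arms was drawn in [12].

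We use several known tools. Elimination from a list under an optimized sampling design follows [9], [13]. Our two structural lemmas rely on the feedback arc set theorem of [14], [15]. The moment-matching method in Theorem 10 comes from the estimation of $\ell_1$ norms [16], [17].

### B. Outline

Section II sets up the model, and Section III presents the protocol and the main theorem. Sections IV and V analyze its pruning and scheduling steps. Section VI contains the lower bounds, and Section VII concludes. Detailed proofs are in the appendices.

## II. System Model

There are links $\mathcal N=\{1,\dots,N\}$ and channels $\mathcal K=\{1,\dots,K\}$, with $K\ge N\ge2$. The instantaneous QoS values $q_{n,i}(t)\in[0,1]$ are independent over $n,i,t$ and identically distributed in $t$, with unknown means $Q_{n,i}$. In each slot, a link transmits or listens on one channel and senses whether another link transmits there. A link that transmits alone on channel $i$ observes $q_{n,i}(t)$. We assume that the links know $N$ and their own indices; Section III-A removes this assumption.

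An *allocation* is an injective map $a:\mathcal N\to\mathcal K$, also viewed as a set of pairs $(n,a_n)$. For a matrix $W$, write $W(a)=\sum_nW_{n,a_n}$. The *loss* of $a$ is $\max_bQ(b)-Q(a)$. For $0<\Delta\le1$ we consider two classes of mean matrices:

- The *grid class* $\mathcal L(\Delta)$ consists of the matrices whose entries are multiples of $\Delta$. This is the model of [1], and it allows several optimal allocations.
- The *gap class* $\mathcal G(\Delta)$ consists of the real matrices with a unique optimal allocation $a^*$, in which every other allocation has loss at least $\Delta$.

**Definition 1.** The *exploration time* $\tau$ of a protocol is the number of slots in which it collects samples before it stops and outputs an allocation. The protocol is:

- *$\delta$-correct on a class* if, on every instance in the class, it outputs an optimal allocation with probability at least $1-\delta$;
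- *$\delta$-certifying* if, on every instance whatsoever, it outputs a suboptimal allocation with probability at most $\delta$;
- *nonadaptive* if its measurement schedule, including its length, does not depend on the sample values.

Our lower bounds use Bernoulli samples and hold even for a central controller that receives one sample per link per slot. They therefore also bound the total number of slots of any distributed protocol.

Throughout, $0<\delta\le1/4$. The symbols $c,C,N_0$ denote positive absolute constants that may change between occurrences, and

$$\lambda=\ln(N+1),\qquad \Lambda=\ln(K/\delta),\qquad d=\lceil\log_2N\rceil .$$

## III. Protocol Description

The links maintain a common list $\mathcal F$ of allocations. Each stage halves a bound on the losses in the list. Before measuring, the links discard every member that could not be optimal with the required gap.

**Definition 2.** Let $\mathcal F$ be a set of allocations, and let $h\ge1$ and $v>0$.

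1. A member $a\in\mathcal F$ is an *$h$-center* of $\mathcal F$ if some real matrix $W$ satisfies
$$W(a)-W(b)\ge1\ \text{ for all allocations } b\ne a,\qquad W(a)-W(b)\le h\ \text{ for all } b\in\mathcal F. \tag{1}$$
2. A *schedule* is a nonnegative integer matrix $V$ of sample counts. Its *length* is its largest row or column sum. It is *$(h,v)$-accurate* for $\mathcal F$ if every $b\in\mathcal F$ has at most $h$ pairs with $V_{n,b_n}=0$, and the sum of $1/V_{n,b_n}$ over its other pairs is at most $v$.

The edges of a bipartite multigraph of maximum degree $s$ split into $s$ matchings (König's theorem). Hence a schedule of length $s$ can be run in $s$ slots without collisions.

---

**Algorithm 1: Pruned Exploration**

**Input:** $\Delta$, $\delta$, and a cap $T_{\max}$ on the exploration time.

**A. Uniform Phase.** Using cyclic shifts, measure every pair $\lceil128\Delta^{-2}\ln(4NK/\delta)\rceil$ times. Let $\hat Q^0$ be the sample means. Let $\mathcal F$ contain the allocations within $N\Delta/8$ of the maximum under $\hat Q^0$.

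**B. Halving Phase.** For $h=2^d,2^{d-1},\dots,1$:

1. *Pruning.* Replace $\mathcal F$ by the set of its $h$-centers.
2. *Scheduling.* Run a shortest $(h,v)$-accurate schedule $V$ for $\mathcal F$, where
$$v=\frac{h^2\Delta^2}{128\ln(8h|\mathcal F|/\delta)}.$$
3. *Elimination.* Let $\hat Q_{n,i}$ be the mean of the fresh samples if $V_{n,i}>0$, and $\hat Q^0_{n,i}$ otherwise. Keep the members of $\mathcal F$ within $h\Delta/4$ of $\max_{b\in\mathcal F}\hat Q(b)$.

**C. Output.** If one allocation remains, output it. Otherwise abandon the run. Also abandon it as soon as the list is empty or a schedule would exceed the cap.

---

**Theorem 3 (Main Theorem).** *For a sufficiently large absolute constant $C$, Algorithm 1 with*

$$T_{\max}=C\,\frac{(K+N\lambda^6)\Lambda}{\Delta^2} \tag{2}$$

*is $\delta$-correct on $\mathcal G(\Delta)$. Conversely, if $1/\Delta\ge12$ is an even integer, every protocol that is $\delta$-correct on $\mathcal G(\Delta)$ has $E\tau\ge cK\ln(1/\delta)/\Delta^2$ on some instance in this class.*

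*Proof:* Lemma 5 bounds the size of the pruned list, and Lemma 6 bounds the length of the schedule. Together they bound the length of a stage independently of $h$. The calculation is in Appendix A. The converse is part of Theorem 7. ∎

The theorem also applies when no bound on the gap is known. Given a budget of slots, choose the smallest $\Delta$ for which (2) fits the budget. The answer is then correct with probability $1-\delta$ whenever the true gap is at least this $\Delta$.

In the packet structure of [1], one can run Algorithm 1 with $\delta=1/30$ in every packet and exploit the most frequent answer. After $k$ packets, the error probability on $\mathcal G(\Delta)$ is at most $2^k30^{-k/2}\le e^{-k}$. This is the decay of [1, Lemma 5], with $c_1=\tilde O(K/\Delta^2)$.

### A. Implementation Issues

Indices can be obtained by musical chairs [18]. Each link tries random channels until it is alone, and then keeps transmitting there. A try succeeds with probability at least $1/K$, so $\lceil K\Lambda\rceil$ slots suffice, with additional error probability $\delta$. In the $i$-th of the next $K$ slots, the occupant of channel $i$ transmits on channel 1 while the others listen. Every link then knows $N$ and its index.

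Each sample $q$ can be replaced by a Bernoulli$(q)$ bit, which preserves the means and independence. After each round of measurements, the links take turns announcing their sample sums in binary on channel 1, in the manner of [19]. All links then perform the same deterministic computation.

This signaling takes at most $(d+2)NK\lceil\log_2(T_{\max}+1)\rceil$ slots. It is dominated by (2), up to logarithms, when $\Delta\le N^{-1/2}$. For comparison, one auction phase of [1] lasts more than $K^2N/\Delta$ slots.

Condition (1) is a system of linear inequalities, but the list can be exponentially long. Algorithm 1 determines how many measurements are needed; it is not computationally efficient.

## IV. Pruning Step: Counting the Possible Optima

For allocations $a,b$, define a directed graph $D(a,b)$ on $\{0\}\cup\mathcal N$ with the following arcs:

- $n\to m$ if $b_n=a_m$ and $m\ne n$;
- $n\to0$ if $b_n\notin a(\mathcal N)$;
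- $0\to m$ if $a_m\notin b(\mathcal N)$.

A link that changes channel has one incoming and one outgoing arc, and the other links have none. Hence every vertex, including $0$, has equal in-degree and out-degree.

An *order* is a permutation $\pi$ of $\{0,\dots,N\}$. An arc $n\to m$ is *backward* if $\pi(m)<\pi(n)$.

**Lemma 4.** *There is a number $\alpha\ge1$, depending only on $N$ and satisfying $\alpha^2\le C\lambda^3$, such that the following hold whenever $a$ is an $h$-center of $\mathcal F$.*

1. *Every $b\in\mathcal F$ uses at most $h$ channels outside $a(\mathcal N)$.*
2. *For every distribution of $b$ on $\mathcal F$, some order gives $D(a,b)$ at most $\alpha h$ backward arcs in expectation.*
3. *Some random order gives $D(a,b)$ at most $\alpha h$ backward arcs in expectation for each fixed $b\in\mathcal F$.*

*Proof:* By (1), every cycle of channel exchanges costs at least one. The costs therefore define a fractional feedback arc set, which can be rounded by [14], [15]. Appendix B gives the argument. ∎

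**Lemma 5 (Number of Centers).** *Every set of allocations has at most $\exp(C\alpha h\lambda\ln K)$ members that are $h$-centers.*

*Proof:* The order supplied by one center splits the links into halves, between which many other centers exchange few channels. We fix these exchanges, choose a new center among the survivors, and split again. The count is carried out in Appendix C. ∎

## V. Scheduling Step: Measuring the Whole List at Once

A list can contain all $NK$ pairs among its members. Measuring them equally often would lose a factor of $N$ (Theorem 8). The next lemma shows that a much shorter schedule exists.

**Lemma 6 (Short Schedule).** *If $\mathcal F$ has an $h$-center, then for every $v>0$ it has an $(h,v)$-accurate schedule of length at most $N+9\alpha\lambda hN/v$.*

*Proof:* Let $a$ be a center, and let $\pi$ be the random order of Lemma 4. For links $n,m$ put

$$r_{n,m}=1+E|\pi(n)-\pi(m)|,\qquad S=\frac{3\alpha hN}{v},\qquad V_{n,a_m}=\left\lceil\frac{S}{r_{n,m}}\right\rceil .$$

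Set $V_{n,i}=0$ for $i\notin a(\mathcal N)$. By Jensen's inequality,

$$\sum_m\frac1{r_{n,m}}\le E\sum_m\frac1{1+|\pi(n)-\pi(m)|}\le1+2\lambda\le3\lambda .$$

Since $r$ is symmetric, every row and column sum of $V$ is at most $N+3\lambda S$.

Fix $b\in\mathcal F$. By Lemma 4, at most $h$ of its pairs are unmeasured. Because in-degrees equal out-degrees, the differences $\pi(m)-\pi(n)$ sum to zero over the arcs of $D(a,b)$. Their absolute values therefore sum to twice the contribution of the backward arcs, each of which contributes at most $N$. Hence

$$\sum_{n:\,V_{n,b_n}>0}\frac1{V_{n,b_n}}\le\frac{N+2N\alpha h}{S}\le v. \qquad ∎$$

## VI. Lower Bounds

In Theorems 7–9, $1/\Delta$ is an even integer that is at least $12$. We begin with the limit that applies to every protocol.

**Theorem 7.** *The worst-case expected exploration time of a $\delta$-correct protocol is at least*

$$\frac{cK\ln(N/\delta)}{\Delta^2}\ \text{ on }\mathcal L(\Delta),\qquad\text{and}\qquad\frac{cK\ln(1/\delta)}{\Delta^2}\ \text{ on }\mathcal L(\Delta)\cap\mathcal G(\Delta).$$

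*On $\mathcal L(\Delta)$, a nonadaptive protocol needs only $CK\Lambda/\Delta^2$ slots.*

*Proof:* The lower bounds hide a better channel for some of the links, and the upper bound rounds the estimates to the grid. See Appendix D. ∎

For $K$ polynomial in $N$, this settles the model of [1] up to a constant factor. Without a grid, a comparable time requires adaptivity.

**Theorem 8.** *Every nonadaptive protocol that is $\delta$-correct on $\mathcal G(\Delta)$ has $E\tau\ge KN\ln(1/\delta)/(36\Delta^2)$. Some such protocol has $\tau\le CKN\lambda^3\Lambda/\Delta^2$.*

*Proof:* We spread the gap over the pairs of a rarely measured allocation. See Appendix E. ∎

The remaining bounds use a *ring instance*. Let $m=\lfloor N/2\rfloor\ge2$. Name $2m$ of the links $x_1,y_1,\dots,x_m,y_m$, with indices modulo $m$, and give each link a home channel with the same name. For $0\le B\le1/2$ and $|\theta_j|\le1/2$, set

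$$Q_{x_j,x_j}=\tfrac12+B\,\mathbf 1\{j=1\},\qquad Q_{x_j,y_j}=\tfrac12+\theta_j,\qquad Q_{x_j,x_{j+1}}=Q_{y_j,y_j}=Q_{y_j,x_{j+1}}=\tfrac12 .$$

If $N$ is odd, the last link has mean $1/2$ on its own home channel. All other means are zero.

The allocations that use only the listed pairs are the home allocation and $2^m$ *rotations*. In the rotation indexed by $J\subseteq\{1,\dots,m\}$, link $x_j$ takes channel $x_{j+1}$ if $j\notin J$. If $j\in J$, link $x_j$ takes $y_j$ and link $y_j$ takes $x_{j+1}$. The other links stay at home.

This rotation gains $\sum_{j\in J}\theta_j-B$ over the home allocation. With $\Theta=\sum_j\max(\theta_j,0)$, an allocation that uses an unlisted pair gains at most $\Theta-1/2$. Consequently,

$$Q(\text{home})-\max_{b\ne\text{home}}Q(b)=B-\Theta. \tag{3}$$

**Theorem 9.** *Let $N\ge N_0$, and take the ring with $\theta=0$ and $B=\Delta$, which lies in $\mathcal L(\Delta)\cap\mathcal G(\Delta)$. Suppose that the links choose channels uniformly at random for $T_e$ slots, where*

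$$CK\ln N\le T_e\le cKN^2/\Delta^2 .$$

*With probability at least $3/4$, every allocation within $\Delta$ of the empirical maximum is suboptimal.*

*Proof:* The best rotation collects a favorable estimation error at each of $m$ places. See Appendix F. ∎

The dither and the auction tolerance in [1] each account for at most $\Delta/4$. Theorem 9 therefore applies to that auction whenever it converges, so no sharper analysis can remove its factor $N^2$.

The same instance limits the guarantee of [10]. Suppose that pair $(x_j,y_j)$ receives a fraction $p_j$ of the samples. Choosing $J$ by the signs of the noise on these pairs shows that the normalized Gaussian width is at least $\Delta^{-1}\sum_j(2\pi p_j)^{-1/2}$. By convexity, its square is at least $m^3/(2\pi\Delta^2)$. Algorithm 1 avoids this cost because a list containing many rotations has few centers.

Our last result shows that a certifying protocol cannot avoid it.

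**Theorem 10 (Cost of Certification).** *Let $N\ge N_0$ and $\Delta\le c/\ln^2N$. For every $1/4$-certifying protocol, there is an instance in $\mathcal G(\Delta)$ on which it outputs $a^*$ within*

$$\frac{cN^2}{\Delta^2\,\ln N\,(\ln\ln N)^2}$$

*measurement slots with probability at most $1/3$.*

*Conversely, for all $K\ge N\ge2$, there is a $\delta$-certifying protocol that is not given $\Delta$ and has the following property. For every $\Delta\le1$ and every instance in $\mathcal G(\Delta)$, with probability at least $1-\delta$ it outputs $a^*$ and*

$$\tau\le C\,\frac{K+N^2\lambda^3}{\Delta^2}\,\ln\frac{K\log_2(2/\Delta)}{\delta}.$$

*Proof:* By (3), certifying the home allocation requires bounding the nonsmooth quantity $\Theta$. We construct two priors that separate $\Theta$ but yield almost the same samples. The upper bound is Algorithm 1 without pruning. See Appendix G. ∎

The term $K/\Delta^2$ is also necessary. A protocol with the second property, stopped at its time bound, is $\delta$-correct on $\mathcal G(\Delta)$, so Theorem 7 applies.

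## VII. Conclusions

The factor $N^2$ in the exploration time of [1] is necessary for its decision rule, but not for the allocation problem. Up to logarithms, the limit is $K/\Delta^2$ slots, both on a QoS grid and for arbitrary means with a unique optimum and gap $\Delta$. The grid lets the links reach this limit with a fixed schedule, and a known bound on the gap lets them stop there with a guarantee.

Two questions remain open. We do not know whether Theorem 3 can be achieved in polynomial time. We also do not know whether it extends to off-grid matrices with several optimal allocations.

## Appendix A: Proof of Theorem 3

By Hoeffding's inequality and a union bound, all entries of $\hat Q^0$ are within $\Delta/16$ of their means, except with probability $\delta/2$.

Condition on the history before the measurements of stage $h$. For $b\in\mathcal F$, the freshly measured part of $\hat Q(b)$ is a sum of independent variables whose squared ranges add up to at most $v$. Its error exceeds $h\Delta/16$ with probability at most

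$$2\exp\left(-\frac{h^2\Delta^2}{128v}\right)=\frac{\delta}{4h|\mathcal F|}.$$

Summing over $b$ and over the stages gives at most $\delta/2$. The unmeasured pairs of $b$ add an error of at most $h\Delta/16$. Thus, with probability at least $1-\delta$, the uniform phase is accurate and every executed stage satisfies

$$|\hat Q(b)-Q(b)|\le h\Delta/8\qquad\text{for all }b\in\mathcal F. \tag{4}$$

Assume this event. We claim that at the start of stage $h$, the list contains $a^*$ and all its losses are at most $h\Delta$.

In the uniform phase, every allocation is estimated to within $N\Delta/16$. Hence $a^*$ is kept, and all losses are at most $N\Delta/4\le2^d\Delta$. If the claim holds at stage $h$, then $W=Q/\Delta$ shows that $a^*$ is an $h$-center, so it survives pruning. By (4), it also survives elimination, and every survivor has loss at most $h\Delta/4+2h\Delta/8=h\Delta/2$. This proves the claim. After the stage $h=1$, only $a^*$ remains.

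It remains to show that the cap is not reached on this event. By Lemma 5, the pruned list satisfies $\ln(8h|\mathcal F|/\delta)\le C\alpha h\lambda\Lambda$, so

$$\frac1v\le\frac{C\alpha\lambda\Lambda}{h\Delta^2}. \tag{5}$$

Since $a^*$ is also a center of the pruned list, Lemma 6 applies. Therefore

$$\tau\underset{(a)}{\le}\frac{CK\Lambda}{\Delta^2}+(d+1)\left(N+\frac{C\alpha^2\lambda^2N\Lambda}{\Delta^2}\right)\underset{(b)}{\le}\frac{C(K+N\lambda^6)\Lambda}{\Delta^2},$$

where (a) uses Lemma 6 and (5), and (b) uses $d+1\le C\lambda$ and $\alpha^2\le C\lambda^3$. ∎

## Appendix B: Proof of Lemma 4

We use the following theorem of Seymour [14], in the weighted form of Even, Naor, Schieber and Sudan [15].

> Let a directed graph on $p\ge3$ vertices have nonnegative arc lengths $\ell_e$, such that every directed cycle has length at least one. For any nonnegative weights $w_e$, some set of arcs meets every directed cycle and has weight at most $O(\log p\log\log p)\sum_ew_e\ell_e$.

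Let $\alpha\ge1$ be this factor for $p=N+1$. Then $\alpha^2\le C\lambda^3$.

Let $W$ satisfy (1). On the complete directed graph on $\{0\}\cup\mathcal N$, define

$$\ell(n,m)=W_{n,a_n}-W_{n,a_m},\qquad \ell(n,0)=W_{n,a_n}-\max_{i\notin a(\mathcal N)}W_{n,i},\qquad \ell(0,m)=0 .$$

If $K=N$, omit the arcs at $0$.

A simple directed cycle describes an allocation $b\ne a$. Each link on the cycle takes the channel of its successor, or its best unused channel if the successor is $0$. The length of the cycle is $W(a)-W(b)\ge1$.

For $b\in\mathcal F$, the total length of $D(a,b)$ is at most $W(a)-W(b)\le h$. This graph is a union of arc-disjoint simple cycles, so there are at most $h$ of them. Each enters $0$ at most once, which proves part 1.

There are no negative cycles, so adding differences of shortest-path potentials makes all lengths nonnegative. This changes neither the length of a cycle nor that of any $D(a,b)$.

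Given a distribution of $b$, put $w_e=\Pr(e\in D(a,b))$. Then $\sum_ew_e\ell_e\le h$. Delete the arc set supplied by the theorem, and order the remaining acyclic graph topologically. Only deleted arcs can be backward, which proves part 2.

Part 3 follows from part 2 by the minimax theorem for the finite game between orders and members of $\mathcal F$. ∎

## Appendix C: Proof of Lemma 5

Let $\mathcal C$ be the set of $h$-centers, and assume that it is nonempty. Each member of $\mathcal C$ is an $h$-center of every subset of $\mathcal C$ that contains it.

We construct nonempty sets $\mathcal C\supseteq\mathcal C_0\supseteq\dots\supseteq\mathcal C_d$, together with partitions of $\mathcal N$. Every block $A$ of the $j$-th partition has at most $2^{d-j}$ links, and its image $b(A)$ is the same for all $b\in\mathcal C_j$.

Fix $a\in\mathcal C$. By Lemma 4, $|b(\mathcal N)\triangle a(\mathcal N)|\le2h$ for all $b\in\mathcal C$. Hence $b(\mathcal N)$ takes at most $(K+1)^{2h}$ values. Let $\mathcal C_0$ consist of the members with the most frequent value, and take $\mathcal N$ as the only block.

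Given $\mathcal C_j$ with $j<d$, pick a new $a\in\mathcal C_j$. Apply part 2 of Lemma 4 to the uniform distribution on $\mathcal C_j$. In the resulting order, by Markov's inequality, at least half of the members $b$ have at most $2\alpha h$ backward arcs. Split each block $A$ into its first $\lceil|A|/2\rceil$ links, denoted $A^-$, and the rest, denoted $A^+$. Let $U$ be the union of the sets $A^-$.

Consider one of these members $b$. Since $b(A)=a(A)$ for every block, each arc of $D(a,b)$ stays inside a block. A channel in $a(U)\setminus b(U)$ corresponds to an arc that enters $U$. Such an arc runs from some $A^+$ to $A^-$, so it is backward. As $|a(U)|=|b(U)|$, we obtain

$$|b(U)\triangle a(U)|\le4\alpha h .$$

Both sets lie in the common image of $N$ channels. Hence $b(U)$ takes at most $(N+1)^{4\alpha h}$ values over these members. Let $\mathcal C_{j+1}$ consist of those with the most frequent value. On this set, $b(A^-)=b(A)\cap b(U)$ and $b(A^+)=b(A)\setminus b(U)$ are fixed. The nonempty halves therefore form the next partition.

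After $d$ steps all blocks are singletons, so $|\mathcal C_d|=1$. Multiplying the factors lost at each step gives

$$\ln|\mathcal C|\le2h\ln(K+1)+d\,(\ln2+4\alpha h\lambda)\le C\alpha h\lambda\ln K. \qquad ∎$$

## Appendix D: Proof of Theorem 7

For the upper bound, measure every pair $\lceil2\Delta^{-2}\ln(2NK/\delta)\rceil$ times. By Hoeffding's inequality, all errors are below $\Delta/2$ with probability at least $1-\delta$. Rounding then recovers $Q$ exactly.

For the lower bounds, let $V_e$ be the number of samples of pair $e$, and let $\mathrm{kl}$ be the binary relative entropy. We use the change-of-measure inequality [20, Lemma 1]. For Bernoulli instances $Q,Q'$ with $E_Q\tau<\infty$, and any event $A$ determined at the stopping time,

$$\sum_eE_Q[V_e]\,\mathrm{kl}(Q_e,Q'_e)\ge\mathrm{kl}\big(P_Q(A),P_{Q'}(A)\big)\ge P_Q(A)\ln\frac1{P_{Q'}(A)}-\ln2 . \tag{6}$$

We may assume that all expected exploration times are finite.

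Let $s=1$ or $s=\lceil N/4\rceil$, and call links $1,\dots,s$ *special*. For a partial matching $S$ from the special links to the channels $s+1,\dots,K$, define

$$Q^S_{n,i}=\begin{cases}\frac12+\Delta,& i=n,\\ \frac12+3\Delta,&(n,i)\in S,\\ 0,& n>s\text{ and }i>N,\\ \frac12,&\text{otherwise.}\end{cases}$$

Compare an allocation with the diagonal one. Using $(n,i)\in S$ gains $2\Delta$, and if $i\le N$ it forces the nonspecial link $i$ to move. Every move outside $S$ loses at least $\Delta$. The displaced link $i$ loses exactly $\Delta$ if it takes channel $n$.

It follows that every optimal allocation uses all of $S$ and moves no link beyond those forced to move. If $s=1$, the optimum is unique, because channel 1 is the only available channel with positive mean for the displaced link. In that case $Q^S\in\mathcal L(\Delta)\cap\mathcal G(\Delta)$.

Let $A_S$ be the event that the off-diagonal pairs of the special links in the output are exactly $S$. Then $P_S(A_S)\ge3/4$. Take $|S|=s-1$, and let $e$ be one of the $K-2s+1$ pairs that extend $S$. Since $\mathrm{kl}(\frac12,\frac12+3\Delta)\le24\Delta^2$, inequality (6) gives

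$$24\Delta^2E_S[V_e]\ge\frac34\ln\frac1{P_{S\cup\{e\}}(A_S)}-\ln2 .$$

Average over all pairs $(S,e)$. For fixed $S$, all extensions belong to one link, so their counts sum to at most $\tau$. For fixed $S'$ of size $s$, the $s$ events $A_{S'\setminus\{e\}}$ are disjoint errors under $Q^{S'}$. Hence the average of $P_{S\cup\{e\}}(A_S)$ is at most $\delta/s$, and

$$\frac{24\Delta^2\max_SE_S\tau}{K-2s+1}\underset{(a)}{\ge}\frac34\ln\frac s\delta-\ln2\underset{(b)}{\ge}\frac14\ln\frac s\delta ,$$

where (a) is Jensen's inequality and (b) uses $s/\delta\ge4$.

Both choices of $s$ satisfy $K-2s+1\ge K/4$. The choice $s=1$ gives the second bound. The choice $s=\lceil N/4\rceil$ gives the first, since then $s/\delta\ge\max(N,1/\delta)$. ∎

## Appendix E: Proof of Theorem 8

For a nonadaptive protocol, the expected counts $E V_e$ do not depend on the instance, and they sum to at most $NE\tau$. A uniformly random allocation contains each pair with probability $1/K$. Hence some allocation $a$ satisfies $\sum_{e\in a}EV_e\le NE\tau/K$.

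Let $b_n=a_{n+1}$, with indices modulo $N$. Define $Q^\pm$ to be $\frac12\pm\Delta/N$ on $a$, $\frac12$ on $b$, and zero elsewhere. Only $a$ and $b$ avoid the zero entries, and every other allocation has loss at least $1/2$. Both matrices therefore lie in $\mathcal G(\Delta)$, with optima $a$ and $b$, respectively.

For $x\le1/24$ we have $\mathrm{kl}(\frac12+x,\frac12-x)\le9x^2$. Applying (6) to the event that the output is $a$ gives

$$\frac{NE\tau}{K}\cdot\frac{9\Delta^2}{N^2}\ge\frac14\ln\frac1\delta ,$$

which is the lower bound.

For the upper bound, let stage $h$ of Algorithm 1 measure every pair $\lceil C\alpha\lambda N\Lambda/(h\Delta^2)\rceil$ times. Drop the cap, and take all the measurements in advance. By (5), each of these schedules is $(h,v)$-accurate, so the correctness proof of Appendix A applies. The total length is at most $C\alpha\lambda KN\Lambda/\Delta^2\le CKN\lambda^3\Lambda/\Delta^2$. ∎

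## Appendix F: Proof of Theorem 9

The number of collision-free samples of a pair is binomial, with mean

$$\mu=\frac{T_e}K\left(1-\frac1K\right)^{N-1}\in\left[\frac{T_e}{eK},\frac{T_e}K\right].$$

By Chernoff's bound, the counts of the $5m$ ring pairs all lie in $[\mu/2,2\mu]$, except with probability $10me^{-\mu/8}\le1/8$. Condition on such counts. The estimation errors $z_{n,i}$ of these pairs are then independent, with mean zero and variance at most $1/(2\mu)$. Put

$$U_j=z_{x_j,x_{j+1}}-z_{x_j,x_j},\qquad U'_j=z_{x_j,y_j}+z_{y_j,x_{j+1}}-z_{x_j,x_j}-z_{y_j,y_j}.$$

The empirically best rotation beats the home allocation by $\sum_j\max(U_j,U'_j)-\Delta$. The summands are independent, and each has variance at most $E[U_j^2]+E[(U_j')^2]\le3/\mu$. Moreover,

$$E\max(U_j,U_j')=\tfrac12E|U_j-U'_j|\underset{(a)}{\ge}\tfrac12E|z_{x_j,x_{j+1}}|\underset{(b)}{\ge}\frac1{8\sqrt\mu}.$$

Here (a) is Jensen's inequality. Step (b) uses Khintchine's inequality: a sum of $V$ independent random signs has expected absolute value at least $\sqrt{V/2}$.

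By Chebyshev's inequality, the sum is at least $m/(16\sqrt\mu)$, except with probability $768/m\le1/8$. If $T_e\le Km^2/(48\Delta)^2$, this is at least $3\Delta$. The home allocation, which is the unique optimum, then lies at least $2\Delta$ below the empirical maximum. ∎

## Appendix G: Proof of Theorem 10

**Two distributions with equal moments.** Write $u^+=\max(u,0)$. Let $L=\lceil\log_2N\rceil$ and $u_j=2j-(2L-1)$ for $0\le j\le2L-1$. Define a signed measure by

$$w(u_j)=\frac{(-1)^{j+L}}{u_j}\binom{2L-1}{j},\qquad w(0)=-\sum_jw(u_j).$$

A finite difference of order $2L-1$ annihilates polynomials of lower degree. Hence $\sum_uw(u)u^s=0$ for $1\le s\le2L-1$, and the total mass is zero by construction. Also,

$$\sum_uw(u)u^+=\sum_{j\ge L}(-1)^{j+L}\binom{2L-1}j=\binom{2L-2}{L-1}=:M .$$

The positive and negative parts of $w$ have the same mass $Z$, and

$$Z\le\sum_j|w(u_j)|\le4M\sum_{i=1}^L\frac1{2i-1}\le M\big(4+2\ln(2L)\big).$$

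Normalize these parts to distributions $\nu_1$ and $\nu_0$, respectively. They are supported in $(-2L,2L)$, their first $2L-1$ moments agree, and

$$\beta:=E_{\nu_1}X^+-E_{\nu_0}X^+=\frac MZ\ge\frac1{4+2\ln(2L)}. \tag{7}$$

**Two priors on the ring.** Set

$$\epsilon=\frac{4\Delta}{m\beta},\qquad B=\epsilon m\left(E_{\nu_0}X^++\frac\beta2\right).$$

Under prior $i\in\{0,1\}$, let $\theta_j=\epsilon X_j$, with the $X_j$ drawn independently from $\nu_i$. Both $B$ and $|\theta_j|$ are at most $8L\Delta/\beta$, which is at most $1/2$ by the assumption on $\Delta$.

The mean of $\Theta$ is $B-2\Delta$ under prior 0 and $B+2\Delta$ under prior 1. Its variance is at most $m\epsilon^2L^2$. It therefore deviates from its mean by more than $\Delta$ with probability at most

$$\rho=\frac{16L^2}{m\beta^2},$$

which tends to zero as $N$ grows. By (3), with probability at least $1-\rho$, prior 0 yields an instance in $\mathcal G(\Delta)$ whose optimum is the home allocation. With probability at least $1-\rho$, prior 1 makes the home allocation suboptimal.

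**The samples do not distinguish the priors.** Let $T=\lfloor1/(32eL\epsilon^2)\rfloor$. In $T$ slots, a protocol reads at most $T$ samples of any pair, however it adapts. It suffices to compare the tables that contain the first $T$ samples of every pair.

Write the samples of $(x_j,y_j)$ as signs $\xi_1,\dots,\xi_T$. Under prior $i$, their density with respect to fair signs is $f_i=E_{\nu_i}\prod_t(1+2\epsilon X\xi_t)$. Then

$$\|f_1-f_0\|_2^2\underset{(a)}{=}\sum_{s\ge2L}\binom Ts(2\epsilon)^{2s}\big(E_{\nu_1}X^s-E_{\nu_0}X^s\big)^2\underset{(b)}{\le}4\sum_{s\ge2L}(8eTL\epsilon^2)^s\underset{(c)}{\le}\frac6{N^4}.$$

Here (a) uses the orthonormality of products of signs and the equality of moments. Step (b) uses $|X|\le2L$ and $\binom Ts\le(eT/(2L))^s$. Step (c) uses $8eTL\epsilon^2\le1/4$.

The total variation distance for one such pair is therefore at most $2/N^2$. The rows of the table are independent under each prior, and only these $m$ rows differ in law. The full tables are thus at distance at most $1/N$.

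Let $A$ be the event that the protocol outputs the home allocation within $T$ measurement slots. Its probability is at most $1/4+\rho$ under prior 1, and hence at most $1/4+\rho+1/N$ under prior 0. Some instance in $\mathcal G(\Delta)$ whose optimum is the home allocation consequently satisfies

$$\Pr(A)\le\frac{1/4+\rho+1/N}{1-\rho}\le\frac13$$

for $N\ge N_0$. Finally, $T=\lfloor m^2\beta^2/(512eL\Delta^2)\rfloor$, which has the claimed size by (7).

**The upper bound.** For $j=1,2,\dots$, run Algorithm 1 without pruning, with $\Delta_j=2^{-j}$, $\delta_j=\delta/(2j^2)$, and cap

$$C(K+N^2\lambda^3)\,\Delta_j^{-2}\ln(K/\delta_j).$$

Stop at the first run that produces an output.

The estimation bounds of Appendix A do not use the gap, and they hold in all runs with probability at least $1-\sum_j\delta_j\ge1-\delta$. On this event no optimal allocation is ever removed from a list, so any output is optimal. The protocol is therefore $\delta$-certifying.

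Now let $Q\in\mathcal G(\Delta)$, and consider the first $j$ with $\Delta_j\le\Delta$. On the same event, the induction of Appendix A applies to this run. Since $|\mathcal F|\le K^N$, Lemma 6 bounds the length of stage $h$ by

$$N+\frac{C\alpha\lambda N^2\ln(K/\delta_j)}{h\Delta_j^2}.$$

These lengths and the uniform phase fit within the cap, so the run outputs $a^*$. The caps grow geometrically, and $j\le\log_2(2/\Delta)$. Summing them gives the stated bound. ∎
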